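# Model Selection in Reinforcement Learning Beyond the Regression Rate

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how to choose, from a batch of transitions, the action-value function with the smallest Bellman error in a countable list. The oracle inequality of Farahmand and Szepesvári for this problem has a leading constant of at least 8 and pays the full error of an auxiliary regression. We give a procedure whose leading constant is arbitrarily close to one, and for which a regression on $D$ features and $n$ independent transitions costs $\sqrt D/n$ in place of $D/n$. It needs no coverage condition, and a variant needs no bound on the regression error. For Hölder-smooth problems we find the best possible remainder for every leading constant above one, apart from an explicit sequence of thresholds. When the smoothness is less than a quarter of the dimension, the exponent of the remainder jumps at each of these thresholds.

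**Key words** Reinforcement learning, model selection, Bellman error, oracle inequality, adaptivity, offline learning, minimax rates

## 1 Introduction

A reinforcement learning algorithm that uses function approximation must be told which features, regularizer or architecture to use. Each choice leads to a different action-value function. When the environment is known only through a batch of transitions, the same batch has to decide among the resulting candidates $Q_1,Q_2,\dots$. A natural criterion is the Bellman error

$$L_k=\|Q_k-T^*Q_k\|_\nu^2,$$

where $T^*$ is the Bellman optimality operator and $\nu$ is the sampling distribution. Ordinary hold-out validation does not estimate $L_k$, because the squared temporal difference contains a variance term that changes from one candidate to the next.

Farahmand and Szepesvári (2011) addressed this difficulty with their algorithm BERMIN. It computes a regression estimate $\tilde Q_k$ of $T^*Q_k$ and requires a high-probability bound $\bar b_k$ on $\|\tilde Q_k-T^*Q_k\|_\nu^2$. Their main result is Theorem 2 in the manuscript version, whose numbering and constants we follow. It says that, for $0<\varepsilon<1$ and with probability $1-\delta$, the selected index satisfies

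$$L_{\hat k}\le\frac{1+\varepsilon}{1-\varepsilon}\,\min_{k\ge1}\Big\{8L_k+12\,\bar b_k+c_\varepsilon B^2\tau\,\frac{\ln(2k/\delta)}{n}\Big\}.\tag{1}$$

Here $B$ bounds the functions involved and $\tau$ is the forgetting time of the data.

The remainder in (1) is usually dominated by $\bar b_k$. For least squares with $D$ features this term is of order $D/n$. A bound that is uniform over an $s$-Hölder ball in dimension $d$ cannot be of smaller order than $n^{-2s/(2s+d)}$ (Stone 1982). Yet selection needs only one number per candidate, while regression recovers a whole function. Our goal is to find out how much of this cost is necessary.

### 1.1 Results

Our main result (Theorem 2) allows each estimate $\tilde Q_k$ to be accompanied by $D_k\ge0$ features, and states that

$$L_{\hat k}\le\frac1{1-\varepsilon}\min_{k\ge1}\Big\{(1+\varepsilon)L_k+4\bar b_k+32B^2\frac{\sqrt{D_k\ell_k}}{m}+340B^2\frac{\ell_k}{\varepsilon m}\Big\},\qquad \ell_k=\ln\frac{42k^2}{\delta}.\tag{2}$$

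The number $m$ equals $n$ for independent data, and is the size of a thinned sample for a trajectory. Now $\bar b_k$ has to bound only the *approximation error* that is left once the features are used in the best way. With no features, (2) gives (1) with $1$ in place of $8$, $4$ in place of $12$, and $\sqrt\tau$ in place of $\tau$. With features, the estimation error $D_k/m$ is replaced by $\sqrt{D_k\ell_k}/m$. The only assumption we add is that the sampled Bellman backups are bounded, and not just their means.

Corollary 1 removes the need to know $\bar b_k$, at the price of charging the worst approximation error in the list. When the functions $T^*Q_k$ are $s$-Hölder with $s\ge d/4$, it gives the remainder $m^{-4s/(4s+d)}$, up to an iterated logarithm. This holds for every $\nu$ and without knowledge of $s$.

Theorem 3 determines the best possible remainder for a leading constant $C>1$ and $M$ candidates. It assumes independent data whose density lies between two positive constants with ratio $\kappa$. The remainder is of order

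$$\Big(\frac{\ln M}{n^{q+1}}\Big)^{\frac{2s}{4s+qd}}.$$

If $s\ge d/4$, then $q=1$. If $s<d/4$, then $q$ is the integer with $C_q<C<C_{q-1}$, for an explicit sequence $\infty=C_0>C_1=\kappa>C_2>\cdots$ that decreases to one. For example, for $s=1$, $d=8$, $\kappa=4$ and fixed $M$:

| | Leading constant | Remainder |
|---|---|---|
| Inequality (1), uniform $\bar b_k$ | $C>8$ | $n^{-1/5}$ |
| Optimal | $C>4$ | $n^{-1/3}$ |
| Optimal | $25/16<C<4$ | $n^{-3/10}$ |
| Optimal | $196/169<C<25/16$ | $n^{-2/7}$ |

Sections 2 and 3 fix the setting. Section 4 gives the algorithm and Section 5 its analysis. Section 6 compares the results with earlier work and credits the ideas that we borrow.

## 2 Background

### 2.1 Markov Decision Processes

We consider a discounted Markov decision process (MDP) with a measurable state space $\mathcal X$, a finite action set $\mathcal A$ and a discount factor $0\le\gamma<1$. Taking action $a$ in state $x$ produces a reward and a next state $(R,Y)\sim P(\cdot,\cdot|x,a)$. For a bounded measurable $Q:\mathcal X\times\mathcal A\to\mathbb R$, the *sampled backup* is

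$$Z=R+\gamma\max_{a'}Q(Y,a'),$$

and $(T^*Q)(x,a)$ is its mean. We say that $Q$ is *$B$-bounded* if, for every $(x,a)$, we have $|Q(x,a)|\le B$ and $|Z|\le B$ almost surely.

We write $\|\cdot\|_\nu$ and $\langle\cdot,\cdot\rangle_\nu$ for the norm and inner product of $L^2(\nu)$. An unmarked norm is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm.

### 2.2 Offline Data

Let $\mathcal F_0$ be the $\sigma$-field of the training data. The validation data are $n$ further transitions $O_i=(X_i,A_i,R_i,Y_i)$, whose actions come from a fixed stationary policy. Put $S_i=(X_i,A_i)$. We allow two sampling schemes.

* *Independent data.* The $O_i$ are i.i.d., independent of $\mathcal F_0$, and $S_i\sim\nu$.
* *A trajectory.* Given $\mathcal F_0$, the data form a path with $X_{i+1}=Y_i$ and an arbitrary initial law. The distribution $\nu$ is stationary.

For a trajectory, let $\mathcal P$ be the kernel of the state chain. Let $d_0=1$ and

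$$d_j=\sup_{x,x',E}|\mathcal P^j(E|x)-\mathcal P^j(E|x')|.$$

This is the Dobrushin coefficient of $\mathcal P^j$. It is nonincreasing and submultiplicative in $j$. We call an integer $t_{\rm mix}$ a *mixing time* if $d_{t_{\rm mix}-1}\le1/16$.

**Definition 1 (Retained sample)** Fix $0<\delta<1$. Independent data are all retained. From a trajectory we retain every $(rt_{\rm mix})$-th transition, where $r=\lceil\log_{16}(3n/\delta)\rceil$. If no features are used, we instead retain $O_{jt_{\rm mix}}$ for all $j\ge r_0=\lceil\log_{16}(3/\delta)\rceil$, and call this *light thinning*.

The size of the retained sample in these three cases is

$$m=n,\qquad m=\lfloor n/(rt_{\rm mix})\rfloor,\qquad m=\lfloor n/t_{\rm mix}\rfloor-r_0+1.$$

We assume $m\ge1$ and renumber the retained transitions as $O_1,\dots,O_m$.

**Proposition 1** *(A) If the chain has forgetting time $\tau$ in the sense of Farahmand and Szepesvári, then $\lceil4\sqrt\tau\rceil$ is a mixing time.*

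*(B) Given $\mathcal F_0$, the law of the retained sample is within total variation distance $\delta/3$ of the law of an ideal sample. The ideal sample consists of transitions with $S_i\sim\nu$. Under light thinning it is a stationary Markov chain with Dobrushin coefficient at most $1/16$. Otherwise it is i.i.d.*

*Proof* By definition, $\tau=\sup_n\|\Gamma_n\|^2$, where $\Gamma_n$ is upper triangular with $(i,j)$ entry at least $\sqrt{d_{j-i}}$. Evaluating its quadratic form on the all-ones vector and letting $n\to\infty$ gives $\sum_{j\ge0}\sqrt{d_j}\le\sqrt\tau$. Hence $t\sqrt{d_{t-1}}\le\sqrt\tau$ for all $t\ge1$, which proves (A).

Given the past, the transition $j$ steps ahead is obtained by running the state chain for $j-1$ steps and then drawing a transition. Its law is thus within $d_{j-1}$ of the stationary law, and the corresponding kernel has Dobrushin coefficient at most $d_{j-1}$. Moreover, $d_{jt_{\rm mix}-1}\le16^{-j}$. The distance in (B) is therefore at most $16^{-r_0}$ under light thinning, and at most $m16^{-r}$ otherwise. □

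## 3 Problem Definition

We are given a finite or countable list of $B$-bounded, $\mathcal F_0$-measurable functions $Q_1,Q_2,\dots$. We seek an index $\hat k$ such that, with high probability,

$$L_{\hat k}\le\inf_k\{C L_k+\text{remainder}_k\}.$$

Both the *leading constant* $C$ and the remainder should be small. We do not assume that the list contains $Q^*$, that the candidates are smooth, or that $\nu$ covers the next states or the greedy actions.

The obstacle is the identity

$$\mathbb E\big[(Z-Q(S))^2\big]=\|Q-T^*Q\|_\nu^2+\mathbb E\big[\operatorname{Var}(Z\mid S)\big].\tag{3}$$

The last term has to be removed, although $\operatorname{Var}(Z\mid S)$ is an unknown and arbitrary function of $S$.

## 4 Algorithm

Following Antos et al. (2008), one may estimate the last term of (3) by the residual sum of squares of a regression. For ridge regression this is a quadratic form $y^\top Wy$ in the responses. If $\sigma_i^2$ is the variance of the $i$-th response, the noise contributes $\sum_iW_{ii}\sigma_i^2$ to the mean of this form, whereas we want $\sum_i\sigma_i^2$. The difference is of the order of the number of features.

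The difference vanishes, whatever the variances are, if $W$ has unit diagonal. The next lemma shows that this can always be arranged by reweighting the observations.

**Lemma 1 (Calibration)** *Let $\phi_1,\dots,\phi_m\in\mathbb R^D$ satisfy $\|\phi_i\|^2\le1/2$, and let $K_{ij}=\phi_i^\top\phi_j$. Let $u$ maximize*

$$F(u)=\ln\det(K+U)-\sum_iu_i,\qquad U=\operatorname{diag}(u),$$

*over $[1/2,1]^m$, and put $W=(K+U)^{-1}$. Then*

$$W_{ii}=1\ \text{ for all } i,\qquad 0\preceq W\preceq2I,\qquad\|I-W\|_F^2\le4D.$$

*Moreover, for all $y\in\mathbb R^m$,*

$$y^\top Wy=\min_\theta\Big\{\sum_i\frac{(y_i-\phi_i^\top\theta)^2}{u_i}+\|\theta\|^2\Big\}.\tag{4}$$

*Proof* The function $F$ is strictly concave, so its maximizer is unique and depends continuously on $K$. We have $\partial_iF=W_{ii}-1$. Also $0\preceq W\preceq U^{-1}\preceq2I$, and

$$\frac1{K_{ii}+u_i}\le W_{ii}\le\frac1{u_i}.$$

Thus $\partial_iF\ge0$ when $u_i=1/2$, and $\partial_iF\le0$ when $u_i=1$. At a maximizer the opposite inequalities hold on these faces. So every partial derivative vanishes there, that is, $W_{ii}=1$.

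The matrix $U^{-1}-W=U^{-1}KW$ has rank at most $D$ and eigenvalues in $[0,2]$. Its off-diagonal part is $I-W$, which gives the Frobenius bound. Identity (4) is the usual formula for the optimal value of a weighted ridge regression. □

A *feature map* is a measurable $\phi:\mathcal X\times\mathcal A\to\mathbb R^D$ with $\|\phi\|^2\le1/2$ everywhere. Take a candidate $Q$ with sampled backups $Z_i$, a preliminary estimate $\tilde Q$ of $T^*Q$, and a feature map. Let $W$ be the matrix of Lemma 1 for the vectors $\phi(S_i)$, and define

$$\hat L(Q,\tilde Q,\phi)=\frac1m\Big\{\sum_{i=1}^m(Z_i-Q(S_i))^2-y^\top Wy\Big\},\qquad y_i=Z_i-\tilde Q(S_i).\tag{5}$$

The choice $\tilde Q=0$ is allowed. So is $D=0$, in which case $W=I$. For $0<\varepsilon<1$, the penalty is

$$\operatorname{pen}(D,\ell)=\frac{B^2}{m}\Big(16\sqrt{D\ell}+\frac{170\,\ell}{\varepsilon}\Big).$$

**Algorithm 1** CALMIN$(\{Q_k,\tilde Q_k,\phi_k,\bar b_k\}_{k\ge1},\delta,\varepsilon)$

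1. Form the retained sample.
2. For each $k$, set $\hat L_k\leftarrow\hat L(Q_k,\tilde Q_k,\phi_k)$ and $\ell_k\leftarrow\ln(42k^2/\delta)$.
3. Return $\hat k\leftarrow\operatorname{argmin}_k\,[\hat L_k+4\bar b_k+\operatorname{pen}(D_k,\ell_k)]$.

Here $D_k$ is the dimension of $\phi_k$. The minimum exists because $\hat L_k\ge-8B^2$, $\bar b_k\ge0$, and the penalty tends to infinity. The weights solve a concave maximization problem that does not involve the responses, so candidates that share a feature map also share $W$.

## 5 Theoretical Analysis

We first analyze (5) for a single candidate. For a function $g$ with $|g|\le2B$, define its *approximation error* by

$$\alpha(g,\phi)=\min\Big\{\|g-\phi^\top\theta\|_\nu^2+\frac{\|\theta\|^2}{m}\ :\ \|g-\phi^\top\theta\|_\infty\le2B\Big\}.$$

Since $\theta=0$ is feasible, $\alpha(g,\phi)\le\|g\|_\nu^2$, with equality when $D=0$.

**Theorem 1 (Bellman Error Estimation)** *Let $Q$ be $B$-bounded, let $|\tilde Q|\le B$, and let $\phi$ be a feature map of dimension $D$, all deterministic. Suppose that the sample is ideal, and that it is i.i.d. if $D>0$. Put $L=\|Q-T^*Q\|_\nu^2$ and $\alpha=\alpha(T^*Q-\tilde Q,\phi)$. For every $\ell>0$, with probability at least $1-7e^{-\ell}$,*

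$$(1-\varepsilon)L-4\alpha-\operatorname{pen}(D,\ell)\ \le\ \hat L\ \le\ (1+\varepsilon)L+\operatorname{pen}(D,\ell).$$

The upper bound does not involve $\alpha$. We use this in Section 5.2.

*Proof* Let $e_i=(T^*Q-Q)(S_i)$, $g_i=(T^*Q-\tilde Q)(S_i)$ and $\xi_i=Z_i-(T^*Q)(S_i)$. Expanding (5) gives

$$m\hat L=\underbrace{\sum_i(e_i^2+2e_i\xi_i)}_{J_1}+\underbrace{\xi^\top(I-W)\xi}_{J_2}-\underbrace{(g^\top Wg+2\xi^\top Wg)}_{J_3}.$$

A summand of $J_1$ equals $(Z_i-Q(S_i))^2-\xi_i^2$, so it lies in $[-4B^2,4B^2]$. Its mean is $L$. Its absolute value is at most $4B|e_i|$, so its variance is at most $16B^2L$. Lemma 2 of Appendix A, with $b=8B^2$ and $\lambda=\varepsilon/(64B^2)$, shows that with probability at least $1-2e^{-\ell}$,

$$|J_1-mL|\le\varepsilon mL+64B^2\ell/\varepsilon.\tag{6}$$

If $D=0$, then $J_2=0$, and $J_3$ is the sum $J_1$ with $\tilde Q$ in place of $Q$. The same argument with $\varepsilon=1$ gives $|J_3-m\alpha|\le m\alpha+64B^2\ell$ with probability at least $1-2e^{-\ell}$. This proves the theorem for $D=0$.

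Now let the sample be i.i.d. and condition on $S_1,\dots,S_m$. Then $W$ is fixed, and the $\xi_i$ are independent and centered, each with a range of length at most $2B$. By Lemma 1, the matrix $I-W$ has zero diagonal, operator norm at most one and squared Frobenius norm at most $4D$. Lemma 3 of Appendix B gives, with probability at least $1-2e^{-\ell}$,

$$|J_2|\le16B^2\sqrt{D\ell}+6B^2\ell.\tag{7}$$

Let $\beta=g^\top Wg\ge0$. Since $\|Wg\|^2\le2\beta$, Hoeffding's inequality gives, with probability at least $1-2e^{-\ell}$,

$$|2\xi^\top Wg|\le4B\sqrt{\beta\ell}\le\beta/3+12B^2\ell.$$

It remains to bound $\beta$, for which we remove the conditioning. Let $\theta$ attain $\alpha$, and put $h=(T^*Q-\tilde Q-\phi^\top\theta)^2$. Then $0\le h\le4B^2$, so $\operatorname{Var}h(S_1)\le4B^2\int h\,d\nu$. Apply (4), and then Lemma 2 with $b=4B^2$ and $\lambda=1/(32B^2)$. With probability at least $1-e^{-\ell}$,

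$$\beta\le2\sum_ih(S_i)+\|\theta\|^2\le3m\int h\,d\nu+64B^2\ell+\|\theta\|^2\le3m\alpha+64B^2\ell.$$

Consequently,

$$-12B^2\ell\le J_3\le4m\alpha+98B^2\ell.\tag{8}$$

Combining (6), (7) and (8) proves the theorem. □

### 5.1 Proof of the Main Result

**Assumption 1**

1. *The validation data are independent, or form a trajectory with a known mixing time.*
2. *Each $Q_k$ is $B$-bounded, and $|\tilde Q_k|\le B$.*
3. *The functions $Q_k$ and $\tilde Q_k$, the feature maps $\phi_k$ and the numbers $\bar b_k\ge0$ are $\mathcal F_0$-measurable. The dimensions $D_k$ are deterministic.*
4. *With probability at least $1-\delta/3$, we have $\alpha(T^*Q_k-\tilde Q_k,\phi_k)\le\bar b_k$ for all $k$.*

*Remark 1* Item 2 bounds the sampled backups, while Farahmand and Szepesvári bound only their means. It holds with $B=r_{\max}/(1-\gamma)$ when the rewards are bounded by $r_{\max}$ and the functions are truncated at $\pm B$, as in their Remark 3.

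*Remark 2* Item 4 is weaker than their requirement $\|\tilde Q_k-T^*Q_k\|_\nu^2\le\bar b_k$, whatever the features are. For example, if $T^*Q_k=\phi_k^\top\theta_k$ with $\|\theta_k\|\le\Theta$, we may take $\tilde Q_k=0$ and $\bar b_k=\Theta^2/m$. No condition on the covariance matrix of the features is needed.

**Theorem 2 (Model Selection)** *Let Assumption 1 hold and let $0<\varepsilon<1$. With probability at least $1-\delta$, the index returned by* CALMIN *satisfies*

$$\|Q_{\hat k}-T^*Q_{\hat k}\|_\nu^2\le\frac1{1-\varepsilon}\min_{k\ge1}\Big\{(1+\varepsilon)\|Q_k-T^*Q_k\|_\nu^2+4\bar b_k+32B^2\frac{\sqrt{D_k\ell_k}}m+340B^2\frac{\ell_k}{\varepsilon m}\Big\},$$

*where $\ell_k=\ln(42k^2/\delta)$.*

*Proof* Condition on $\mathcal F_0$ and apply Theorem 1 to each candidate with $\ell=\ell_k$. For an ideal sample, the total failure probability is at most $\sum_k7e^{-\ell_k}=\pi^2\delta/36<\delta/3$. Passing to the retained sample adds $\delta/3$ by Proposition 1, and item 4 adds another $\delta/3$. Outside these events, for every $k$,

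$$\begin{aligned}(1-\varepsilon)L_{\hat k}&\le\hat L_{\hat k}+4\bar b_{\hat k}+\operatorname{pen}(D_{\hat k},\ell_{\hat k})\\&\le\hat L_k+4\bar b_k+\operatorname{pen}(D_k,\ell_k)\\&\le(1+\varepsilon)L_k+4\bar b_k+2\operatorname{pen}(D_k,\ell_k).\qquad\square\end{aligned}$$

*Remark 3* To compare with (1), take $D_k=0$, the estimates and bounds used by BERMIN, and $t_{\rm mix}=\lceil4\sqrt\tau\rceil$. If $n\ge2r_0t_{\rm mix}$, light thinning leaves $m\ge n/(2t_{\rm mix})$ transitions. Hence, for a numerical constant $c$,

$$L_{\hat k}\le\frac1{1-\varepsilon}\min_k\Big\{(1+\varepsilon)L_k+4\bar b_k+cB^2\sqrt\tau\,\frac{\ln(2k/\delta)}{\varepsilon n}\Big\}.$$

For smaller $n$ this holds for any index, because $L_k\le4B^2$.

### 5.2 Adaptivity

We now do without the bounds $\bar b_k$. Take $\tilde Q_k=0$ and $J$ fixed feature maps $\phi^{(j)}$, with dimensions $D^{(j)}$. Split the retained sample (without light thinning) into two equal parts. In this subsection $m\ge3$ denotes the size of each part. Define

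$$\rho(\ell)=\min_j\Big\{4\sup_k\alpha(T^*Q_k,\phi^{(j)})+2\operatorname{pen}(D^{(j)},\ell)\Big\}.$$

The procedure does not know $\rho$. It uses the *score at level $\ell$*,

$$\max_j\big\{\hat L(Q_k,0,\phi^{(j)})-\operatorname{pen}(D^{(j)},\ell)\big\}.$$

Put $I=\lceil\log_2m\rceil$ and $\ell_0=\ln(21IJ/\delta)$. Selection takes two rounds.

1. For $i=1,\dots,I$, use the first part of the sample to find the index $k\le\exp(2^i)$ with the smallest score at level $\ell_0+2^i$.
2. Among these winners, use the second part to select the one with the smallest score at level $\ell_0$.

For the application, let $\mathcal H(s,H)$ be the Hölder ball on $[0,1]^d$. Its members have partial derivatives up to order $\lceil s\rceil-1$ that are bounded by $H$. Those of the highest order are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $H$. We call the problem *$(s,H)$-smooth* if $\mathcal X=[0,1]^d$ and $(T^*Q_k)(\cdot,a)\in\mathcal H(s,H)$ for all $k$ and $a$.

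This holds for arbitrary $B$-bounded candidates if the mean reward and the transition densities $p(y|\cdot,a)$, taken with respect to a probability measure, lie in a fixed Hölder ball.

**Corollary 1** *Let items 1–3 of Assumption 1 hold.*

*(A) With probability at least $1-\delta$, the two-round procedure satisfies*

$$L_{\hat k}\le\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^2\inf_{k\ge1}\big\{L_k+2\rho(\ell_0+2+2\ln k)\big\}.$$

*(B) Fix $\bar s>0$. There are $J\le1+\log_2m$ feature maps such that, for every $(s,H)$-smooth problem with $0<s\le\bar s$, every $\nu$ and every $\ell\ge1$,*

$$\rho(\ell)\le c\,\Big\{\Big(\frac\ell{m^2}\Big)^{\frac{2s}{4s+d}}+m^{-2s/d}+\frac\ell{\varepsilon m}\Big\}.$$

*The constant $c$ depends only on $s,\bar s,d,H,B$ and $|\mathcal A|$. If $s\ge d/4$, the middle term can be omitted.*

*Proof* (A) Work with an ideal sample, at a cost of $\delta/3$. By Theorem 1, with probability at least $1-7Je^{-\ell}$, the score of a given $k$ lies between $(1-\varepsilon)L_k-\rho(\ell)$ and $(1+\varepsilon)L_k$. When this holds throughout a finite set of indices, the winner in that set has Bellman error at most

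$$\frac{1+\varepsilon}{1-\varepsilon}\,\{L_k+\rho(\ell)\}\quad\text{for each $k$ in the set}.\tag{9}$$

Each round fails with probability at most $7IJe^{-\ell_0}=\delta/3$. For the second round, we condition on the first part of the sample.

If $k\le e^m$, there is an $i\le I$ with $\ln k\le2^i\le2+2\ln k$. Since $\rho$ is nondecreasing, two applications of (9) give the bound for this $k$. If $k>e^m$, the corresponding term exceeds $4B^2$ and there is nothing to prove.

(B) At level $l$, partition $[0,1]^d$ into dyadic cubes of side $2^{-l}$. Let $\psi_l$ have one coordinate for each cube, action and monomial of degree less than $\bar s$. On that cube and action, the coordinate is the monomial in the variables rescaled to the unit cube. Elsewhere it is zero. Divide by the square root of the number of monomials, so that $\|\psi_l\|\le1$. For each $j\ge0$ with $2^{jd}\le m$, put

$$\phi^{(j)}=\Big(\frac{\psi_l}{2(1+j-l)}\Big)_{l=0}^j.$$

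Then $\|\phi^{(j)}\|^2\le\pi^2/24<1/2$ and $D^{(j)}\le c2^{jd}$.

Let $g=T^*Q_k$, let $g_l$ be its piecewise Taylor approximation at level $l$, and let $g_{-1}=0$. Then $\|g-g_l\|_\infty\le c2^{-ls}$. All norms on polynomials of bounded degree are equivalent, so $g_l-g_{l-1}=\psi_l^\top\vartheta_l$ with $\|\vartheta_l\|^2\le c2^{l(d-2s)}$. It follows that $g_j=\phi^{(j)\top}\theta$, where

$$\|\theta\|^2\le c\sum_{l\le j}(1+j-l)^22^{l(d-2s)}\le c\,2^{j\max(d-2s,\ d/2)}.$$

Use this $\theta$ if $\|g-g_j\|_\infty\le2B$. Otherwise $B\le c2^{-js}$, and we use $\theta=0$. In both cases, because $2^{jd}\le m$,

$$\alpha(T^*Q_k,\phi^{(j)})\le c\big(2^{-2js}+2^{jd/2}/m\big).\tag{10}$$

Now take the largest $j$ with $2^{jd}\le\min\{m,(m^2/\ell)^{d/(4s+d)}\}$, or $j=0$ if $\ell>m^2$. This gives the stated bound. Finally, $2s/d\ge4s/(4s+d)$ when $s\ge d/4$. □

### 5.3 The Best Remainder for a Given Leading Constant

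Fix $s,H,B>0$, $0<\gamma<1$ and $0<p_-<1<p_+$. Let $\mu$ be the uniform distribution on $[0,1]^d\times\mathcal A$. Consider all $(s,H)$-smooth problems with $M$ candidates that are $B$-bounded, $n$ independent transitions, and

$$p_-\le d\nu/d\mu\le p_+.$$

A selector may be randomized. It knows the candidates and all these constants, but neither the MDP nor $\nu$. Let $\mathfrak R_n(C,M)$ be the infimum of the numbers $r\ge0$ for which some selector guarantees

$$\mathbb P\Big(L_{\hat k}\le C\min_{k\le M}L_k+r\Big)\ge\frac9{10}$$

on every such problem. With $\kappa=p_+/p_-$, define $C_0=\infty$ and

$$C_q=\left(\frac{(\sqrt\kappa+1)^q+(\sqrt\kappa-1)^q}{(\sqrt\kappa+1)^q-(\sqrt\kappa-1)^q}\right)^2,\qquad q\ge1.$$

**Theorem 3 (Optimal Remainder)** *Fix $C>1$ and $\zeta>0$. If $s\ge d/4$, let $q=1$. If $s<d/4$, suppose that $C_q<C<C_{q-1}$ for an integer $q\ge1$. There are constants $c,c'>0$, not depending on $n$ or $M$, such that for all large $n$ and all $2\le M\le n^\zeta$,*

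$$c\,\Big(\frac{\ln M}{n^{q+1}}\Big)^{\frac{2s}{4s+qd}}\le\mathfrak R_n(C,M)\le c'\,\Big(\frac{\ln M}{n^{q+1}}\Big)^{\frac{2s}{4s+qd}}.$$

*For $s\ge d/4$, the upper bound is attained by* CALMIN *and holds for every $\nu$.*

*Proof* For $s\ge d/4$, apply Theorem 2 with $\delta=1/10$, $\varepsilon=(C-1)/(C+1)$ and $\tilde Q_k=0$. Use the feature map chosen after (10) for $\ell=\ln(420M^2)$, and let $\bar b_k$ be the right-hand side of (10). The term $\ell/(\varepsilon n)$ is of lower order, because $M\le n^\zeta$. This gives the upper bound.

The upper bound for $s<d/4$ is proved in Appendix C. The lower bound, in both cases, is proved in Appendix D. □

The jumps have a simple origin. When $s<d/4$, the relevant partition of the state space has many more cells than there are observations. A cell that is visited once does not separate the Bellman residual from the noise. A cell with density $p$ is visited $i$ times with probability roughly proportional to $p^i$. The data thus reveal squared residuals weighted by $p^2,p^3,\dots$, whereas the Bellman error weights them by $p$.

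The best combination of $p^2,\dots,p^{q+1}$ reproduces $p$ on $[p_-,p_+]$ up to the factor $C_q$. A smaller factor needs a higher power, and hence rarer coincidences in the data.

## 6 Discussion

Several later methods share the regression step of BERMIN. Lee et al. (2022) choose among nested classes, and pay the estimation complexity of the smallest Bellman-complete one. Zitovsky et al. (2023) drop $\bar b_k$, which they regard as impractical to compute, and analyze the resulting plug-in rule in the limit of infinite data. Corollary 1 gives a finite-sample guarantee without $\bar b_k$, at a rate faster than that of the regression.

Tournament methods avoid regression by comparing the candidates with one another (Xie and Jiang 2021; Liu et al. 2025; van der Laan et al. 2026). They rely on coverage, on a conditioning or coercivity assumption, or on an estimated occupancy ratio. Neither (1) nor (2) uses such a condition. In the problems of Appendix D the data do not cover the next states, so our lower bound does not conflict with those guarantees.

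By (3), estimators of an expected conditional variance also yield selectors. When the density is unknown but bounded above and below, the double cross-fit estimators of Newey and Robins (2018) and McClean et al. (2024) have error of order $n^{-1/2}+n^{-2s/d}$, up to logarithms. They give leading constant one. For $s\ne d/4$, the remainder in Theorem 3 is polynomially smaller than both this rate and the regression rate. The recent results of Aronow and Lopatto (2026) and Dobriban et al. (2026) concern a constant noise variance, which sampled backups do not generally have.

Our tools have the following precedents.

* The scale $\sqrt D/n$ and the exponent $4s/(4s+d)$ are classical in nonparametric testing (Ingster and Suslina 2003). Maximizing penalized statistics over resolutions goes back to Spokoiny (1996).
* Quadratic forms that are unbiased under unequal variances appear in Rao (1970) and Kline et al. (2020). Feng et al. (2019) use a kernel U-statistic of temporal differences, which measures the residual in a weaker norm. Lemma 1 produces a positive semidefinite form with unit diagonal on every design. Its log-determinant scaling is in the spirit of Forster (2002).
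* The estimator of Appendix C is a higher-order U-statistic (Robins et al. 2008). The closest precedent is Kong and Valiant (2018), who combine such statistics with polynomial approximation to estimate explained variance under an unknown covariance.
* Appendix D uses moment matching at Chebyshev extremal points, as in Wu and Yang (2019).

To our knowledge, the calibrated estimator, the oracle inequalities built on it, and the exact dependence of the remainder on the leading constant are new.

## 7 Conclusion

Selecting an action-value function by its Bellman error can be polynomially cheaper than estimating its Bellman backup. For smooth problems, any leading constant above one is available at the optimal rate. For rough problems, a smaller leading constant costs a slower rate, and Theorem 3 gives this cost exactly.

Some questions remain open. Theorem 3 does not cover the threshold values $C=C_q$, and it assumes independent data and polynomially many candidates. The selector of Appendix C uses $s$ and $p_\pm$. On a trajectory, using features reduces the sample size by a logarithmic factor, and we do not know whether this is necessary. Finally, as with (1), turning a small Bellman error into a good policy requires a separate coverage assumption.

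## Appendix

Appendices A and B prove two tail inequalities of known types, with the constants used above. Appendices C and D complete the proof of Theorem 3.

### A A Bernstein Inequality for Markov Chains

See Paulin (2015) for more general results of this kind.

**Lemma 2** *Let $O_1,\dots,O_m$ be a stationary Markov chain with Dobrushin coefficient at most $1/16$, for instance an i.i.d. sequence. Let $f$ have mean zero and variance at most $\sigma^2$, with $|f|\le b$. For $0<\lambda\le1/(5b)$ and $\ell>0$, with probability at least $1-e^{-\ell}$,*

$$\sum_if(O_i)\le4m\lambda\sigma^2+\ell/\lambda.$$

*Proof* Let $\mathsf P$ be the transition operator and $\mathsf E$ the stationary expectation. The operator $\mathsf P-\mathsf E$ has norm at most $1/8$ on $L^\infty$ and at most $2$ on $L^1$. By the Riesz–Thorin theorem, its norm on $L^2$ is at most $1/2$.

Put $G=e^{\lambda f}$ and $\eta=\|G-1\|_2$. Since $|\lambda f|\le1/5$,

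$$G\le5/4,\qquad\eta\le\min(1/4,\ 1.11\lambda\sigma),\qquad1\le\mathsf EG\le1+\lambda^2\sigma^2.$$

Let $h_0=1$ and $h_{j+1}=\mathsf P(Gh_j)$. Write $h_j=\mu_j+v_j$, where $\mu_j=\mathsf Eh_j$. Then $\mu_m=\mathbb E\exp(\lambda\sum_if(O_i))$, and

$$\mu_{j+1}=\mu_j\mathsf EG+\mathsf E[(G-1)v_j],\qquad v_{j+1}=(\mathsf P-\mathsf E)\big(\mu_j(G-1)+Gv_j\big).$$

We claim that $\|v_j\|_2\le2\eta\mu_j$. This holds for $j=0$. If it holds for $j$, then $\mu_{j+1}\ge(1-2\eta^2)\mu_j\ge\frac78\mu_j$, and so $\|v_{j+1}\|_2\le\frac74\eta\mu_j\le2\eta\mu_{j+1}$.

Therefore $\mu_{j+1}\le(\mathsf EG+2\eta^2)\mu_j\le(1+4\lambda^2\sigma^2)\mu_j$. Markov's inequality finishes the proof. □

### B A Tail Inequality for Quadratic Forms

This is a case of the Hanson–Wright inequality. We follow the proof in Chapter 6 of Vershynin (2018).

**Lemma 3** *Let $\xi_1,\dots,\xi_m$ be independent and centered, each with a range of length at most $2B$. Let $G$ be symmetric with zero diagonal, $\|G\|\le1$ and $\|G\|_F^2\le4D$, where $D>0$. With probability at least $1-2e^{-\ell}$,*

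$$|\xi^\top G\xi|\le16B^2\sqrt{D\ell}+6B^2\ell.$$

*Proof* Let $\xi'$ be an independent copy of $\xi$. The decoupling inequality (Vershynin 2018, Theorem 6.1.1) states that $\mathbb EF(\xi^\top G\xi)\le\mathbb EF(4\xi^\top G\xi')$ for convex $F$, whenever $G$ has zero diagonal and the coordinates are independent and centered.

Hoeffding's lemma gives $\mathbb Ee^{v^\top\xi}\le\mathbb Ee^{Bv^\top g}$ for a standard Gaussian vector $g$. Apply this to $\xi$ and then to $\xi'$. If $\mu_i$ are the eigenvalues of $G$ and $|\lambda|\le1/(6B^2)$, we get

$$\mathbb Ee^{\lambda\xi^\top G\xi}\le\mathbb Ee^{4\lambda B^2g^\top Gg'}=\prod_i(1-16\lambda^2B^4\mu_i^2)^{-1/2}\le e^{64\lambda^2B^4D}.$$

Now use Markov's inequality with $|\lambda|=\min\{1/6,\ \sqrt{\ell/D}/8\}/B^2$. □

### C The Upper Bound for Rough Problems

In the last two appendices $n$ is large, and $c$ denotes positive constants that do not depend on $n$, $M$ or the problem.

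Let $\mathrm{Ch}_q$ be the Chebyshev polynomial of degree $q$. Put

$$E_q=\frac1{\mathrm{Ch}_q\big(\frac{\kappa+1}{\kappa-1}\big)},\qquad P_q(t)=E_q\,\mathrm{Ch}_q\Big(\frac{p_++p_--2t}{p_+-p_-}\Big)=\prod_{i=1}^q(1-\eta_it).\tag{11}$$

The roots $1/\eta_i$ lie in $[p_-,p_+]$, and $|P_q|\le E_q$ on this interval. There are points $p_-=t_0<\dots<t_q=p_+$ with $P_q(t_i)=(-1)^iE_q$. The identity $\mathrm{Ch}_q((z+z^{-1})/2)=(z^q+z^{-q})/2$, used with $z=(\sqrt\kappa+1)/(\sqrt\kappa-1)$, gives

$$C_q=\frac{1+E_q}{1-E_q}.$$

**The estimator.** Let $s<d/4$ and $C>C_q$. Split the data into $q+1$ blocks of size $N=\lfloor n/(q+1)\rfloor$, and put $\ell=\ln(40(3q+1)M)$. Partition $[0,1]^d$ into $D\asymp(n^{q+1}/\ell)^{d/(4s+qd)}$ congruent cubes. A *cell* is a cube paired with an action. Set $\omega=D/N$ and $\rho=D^{-2s/d}$. Since $4s<d$ and $\ell\le c\ln n$,

$$\omega\ge n^c,\qquad\rho\le1,\qquad\ell\omega^q/N\asymp\rho^2.\tag{12}$$

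The number $\rho$ has the order claimed in Theorem 3.

Let $\Pi$ be the $L^2(\mu)$-projection onto the functions that are polynomials of degree less than $s$ on each cell. Its kernel $K_0$ vanishes unless both arguments lie in the same cell, and $|K_0|\le cD$. In particular, $\|\Pi f\|_\infty\le c\|f\|_\infty$.

Fix a candidate $Q$, and put $e=T^*Q-Q$ and $L=\|e\|_\nu^2$. Because $Q$ need not be smooth, we add one direction to the range of $\Pi$. Let

$$u=\frac{Q-\Pi Q}{\|Q-\Pi Q\|_\mu}\quad\text{if }\|Q-\Pi Q\|_\mu^2\ge\rho,$$

and let $u=0$ otherwise. Then $\|u\|_\infty\le c\rho^{-1/2}$. The kernel

$$K(z,z')=K_0(z,z')+u(z)u(z')$$

is that of the $L^2(\mu)$-projection onto a space $\mathcal V$. Both $Q$ and $T^*Q$ are within squared $L^2(\nu)$-distance $c\rho$ of $\mathcal V$, and hence so is $e$.

Let $\Delta_j=Z_j-Q(S_j)$. Starting from $h_0=0$, take one gradient step on each of the first $q$ blocks:

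$$h_i=h_{i-1}+\frac{\eta_i}N\sum_{j\in\text{block }i}K(\cdot,S_j)\,r_j,\qquad r_j=\Delta_j-h_{i-1}(S_j).$$

Use the last block to compute

$$\check L=\frac1N\sum_{j\in\text{block }q+1}h_q(S_j)\Delta_j.$$

The selector returns the candidate with the smallest $\check L$.

**The mean.** The operator $\mathsf Kf=\int K(\cdot,z)f(z)\,d\nu(z)$ is self-adjoint on $L^2(\nu)$ and has range $\mathcal V$. Its nonzero eigenvalues are those of the $\nu$-Gram matrix of a $\mu$-orthonormal basis of $\mathcal V$, so they lie in $[p_-,p_+]$. Thus $\bar L=\langle e,(I-P_q(\mathsf K))e\rangle_\nu$ satisfies

$$(1-E_q)(L-c\rho)\le\bar L\le(1+E_q)L.\tag{13}$$

Given the earlier blocks, the $i$-th step has mean $\eta_i\mathsf K(e-h_{i-1})$. Unrolling the recursion gives

$$\langle e,h_q\rangle_\nu=\bar L+\sum_{i=1}^q\eta_i\Xi_i.\tag{14}$$

Here $\Xi_i$ is the average of $w_i(S_j)r_j$ over block $i$ minus its conditional mean, and

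$$w_i=\mathsf K\prod_{l>i}(I-\eta_l\mathsf K)\,e.$$

We have $\|\mathsf Kf\|_\infty\le c(\|f\|_\infty+\rho^{-1/2}\|f\|_\nu)$ and $\|\mathsf Kf\|_\nu\le p_+\|f\|_\nu$. Iterating these bounds yields

$$\|w_i\|_\infty\le c\big(1+\sqrt{L/\rho}\big).\tag{15}$$

**A good event.** By Bernstein's inequality, with probability at least $1-2e^{-\ell}$, an average of $N$ independent copies of a bounded variable $V$ differs from its mean by at most

$$\sqrt{2\ell\,\mathbb EV^2/N}+2\ell\|V\|_\infty/N.\tag{16}$$

On each block $i\le q$, apply this conditionally on the earlier blocks to $r_j^2$, $u(S_j)^2$ and $w_i(S_j)r_j$. On the last block, apply it to $h_q(S_j)\Delta_j$. By the choice of $\ell$, these $3q+1$ bounds hold for all $M$ candidates with probability at least $19/20$.

The probability that some cell contains $j$ or more observations is at most $cD(cn/D)^j$. By (12), this tends to zero for a large enough fixed $j$. So, with probability at least $9/10$, all the bounds (16) hold and every cell contains a bounded number of observations. We work on this event.

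**The size of the iterates.** We show by induction that

$$\|h_i\|_\nu^2\le c\,\omega^i,\qquad\|h_i\|_\infty\le c\rho^{-1/2}\omega^i.\tag{17}$$

Suppose that this holds for $i-1$. On block $i$, the conditional second moment of $r_j$ is then at most $c\omega^{i-1}$, and $|r_j|\le c\rho^{-1/2}\omega^{i-1}$. By (16) and (12),

$$\frac1N\sum_jr_j^2\le c\,\omega^{i-1}\Big(1+\frac{\ell\omega^{i-1}}{\rho N}\Big)\le c\,\omega^{i-1},\qquad\frac1N\sum_ju(S_j)^2\le c.$$

The cell counts are bounded. Hence the function $N^{-1}\sum_jK_0(\cdot,S_j)r_j$ has supremum norm at most $c\omega\max_j|r_j|$. Its squared $L^2(\nu)$-norm is at most $c(\omega^2/D)\sum_jr_j^2\le c\omega^i$.

The rest of the step is a multiple of $u$, and by the Cauchy–Schwarz inequality its coefficient is at most $c\omega^{(i-1)/2}$ in absolute value. This proves (17).

**The fluctuations.** By (12), (16) and (17),

$$|\check L-\langle e,h_q\rangle_\nu|\le c\sqrt{\ell\omega^q/N}+c\rho^{-1/2}\ell\omega^q/N\le c\rho.$$

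Using (15) as well, for $i\le q$,

$$|\Xi_i|\le c\big(1+\sqrt{L/\rho}\big)\,\rho\,\omega^{-1/2}\le c(\rho+L/\omega).$$

Together with (13) and (14), these show that every candidate satisfies

$$(1-E_q-c/\omega)L-c\rho\le\check L\le(1+E_q+c/\omega)L+c\rho.$$

The ratio of the two coefficients of $L$ tends to $C_q<C$. Hence $L_{\hat k}\le C\min_kL_k+c\rho$ for large $n$. □

### D The Lower Bound

Let $q$ be as in Theorem 3, so that $C<C_{q-1}$.

**Lemma 4 (Moment Matching)** *There are a finitely supported probability measure $\pi$ on $(p_-,p_+)$, a measure $0\le\pi'\le\pi$ and a number $0<w\le1/2$ such that*

$$\int t^i\,d\pi'=w\int t^i\,d\pi\quad(2\le i\le q),\qquad C\int t\,d\pi'<w\int t\,d\pi.$$

*Proof* For $q=1$, take the point mass at $1$ for $\pi$, together with $\pi'=0$ and $w=1/2$.

Let $q\ge2$. Replace $[p_-,p_+]$ by a slightly smaller interval in its interior. By continuity, we still have $C<C_{q-1}$ for this interval. Let $t_0<\dots<t_{q-1}$ be the extremal points of the corresponding polynomial $P_{q-1}$ in (11).

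Lagrange interpolation gives $f(0)=\sum_l\beta_lf(t_l)$ for polynomials of degree at most $q-1$, where $\beta_l=\prod_{i\ne l}t_i/(t_i-t_l)$ has sign $(-1)^l$. Taking $f=1$, $f=P_{q-1}$ and $f=t^i$ shows that

$$\sum_l\beta_l=1,\qquad\sum_l|\beta_l|=1/E_{q-1},\qquad\sum_l\beta_lt_l^i=0\quad(1\le i\le q-1).$$

Let $\pi_+$ and $\pi_-$ put mass $|\beta_l|/t_l$ at the points $t_l$ with even and odd $l$, respectively. Their moments of orders $2,\dots,q$ agree. Their first moments are $(1/E_{q-1}\pm1)/2$, with ratio $C_{q-1}$.

For $0<\eta\le1$, set

$$\pi=\frac{\pi_++\eta\pi_-}{\Lambda},\qquad\pi'=\frac{\eta\pi_-}\Lambda,\qquad w=\frac\eta{1+\eta},$$

where $\Lambda$ normalizes $\pi$. The moment equalities hold, and $w\int t\,d\pi\big/\int t\,d\pi'=(C_{q-1}+\eta)/(1+\eta)$. This exceeds $C$ for small $\eta$. □

**The problems.** Identify $\{-1,1\}^M$ with $2^M$ distinct points of $[0,1]^d$. Let $Q_k(y,a)=By_k$ at these points and $Q_k=0$ elsewhere. Rewards are zero. Given functions $f_1,\dots,f_M$ with values in $[-1/2,1/2]$, the next state is $y\in\{-1,1\}^M$ with probability

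$$\prod_{k=1}^M\frac{1+y_kf_k(x)}2.$$

The candidates are $B$-bounded and $T^*Q_k=\gamma Bf_k$. Since $\nu$ has a density, $L_k=\gamma^2B^2\|f_k\|_\nu^2$.

Take a subcube of small fixed volume $v$, and divide it into $D\asymp(n^{q+1}/\ln M)^{d/(4s+qd)}$ congruent cubes. Fix a nonzero smooth bump $0\le\psi\le1$ supported inside the unit cube, and let $\psi_j$ be its rescaling to the $j$-th cube. Put

$$f_k=b\sum_{j=1}^DI_{kj}\sigma_{kj}\psi_j,\qquad b=c_0D^{-s/d},$$

where $I_{kj}\in\{0,1\}$ and $\sigma_{kj}\in\{-1,1\}$. For a small enough constant $c_0$, every such problem is $(s,H)$-smooth.

Let the function $p$ equal $p_j$ on the $j$-th cube and $(1-v\int t\,d\pi)/(1-v)$ outside the subcube. The latter value lies in $(p_-,p_+)$ when $v$ is small. Set $d\nu=p\,d\mu/\int p\,d\mu$.

**The priors.** Different cubes are independent. Under prior $0$, all variables are independent: $p_j\sim\pi$, the signs are uniform, and each $I_{kj}$ is Bernoulli with parameter $w$. Prior $k\ge1$ differs only in the joint law of $(p_j,I_{kj})$. We keep $p_j\sim\pi$, but now

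$$\mathbb P(I_{kj}=1,\ p_j\in\cdot)=\pi'.$$

We have $D\ge n^c$ and $M\le n^\zeta$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$, we have $\int p\,d\mu=1+o(1)$ and all $M$ averages $D^{-1}\sum_jp_jI_{k'j}$ are within $o(1)$ of their means. On this event $\nu$ satisfies the density bounds. Moreover,

$$L_{k'}=\frac{\gamma^2B^2b^2v\int\psi^2}{\int p\,d\mu}\cdot\frac1D\sum_jp_jI_{k'j}.$$

Under prior $k$, the last average has mean $\int t\,d\pi'$ for $k'=k$, and mean $w\int t\,d\pi$ otherwise. By Lemma 4, on the same event,

$$L_{k'}\ge CL_k+cb^2\qquad\text{for all }k'\ne k.\tag{18}$$

Now observe a Poisson process of transitions whose state-action pairs have intensity $2np\,d\mu$. Let $\mathbb P_k$ be its law under prior $k$. With probability $1-o(1)$ it has at least $n$ points. Given the problem and the number of points, $n$ of them chosen at random form an i.i.d. sample.

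Suppose that a selector has remainder smaller than the gap $cb^2$ in (18). Run on this sample, it yields

$$\mathbb P_k(\hat k=k)\ge0.89\qquad\text{for all }k\ge1.\tag{19}$$

We show that (19) is impossible.

**The divergence.** The state-action pairs have the same law under $\mathbb P_k$ and $\mathbb P_0$. Given these pairs, the coordinates $k'\ne k$ of the next states are independent of coordinate $k$, and have the same law under both measures. So only coordinate $k$ contributes to $\mathrm{KL}(\mathbb P_k\|\mathbb P_0)$, and this divergence is a sum over the $D$ cubes.

Fix a cube. Put $\lambda=2nv/D$ and

$$a_N=\int e^{-\lambda t}\frac{(\lambda t)^N}{N!}\,d\pi(t),\qquad a_N'=\int e^{-\lambda t}\frac{(\lambda t)^N}{N!}\,d\pi'(t).$$

The cube contains $N$ points with probability $a_N$, and their positions are uniform. Given the positions, let $U_0$ be the uniform law on their $N$ labels. Let $U_1$ be the law of the labels when the bump is present with a random sign. If $b_1,\dots,b_N\in[0,b]$ are the bump heights at these positions, then

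$$\chi^2(U_1\|U_0)=\frac12\Big[\prod_i(1+b_i^2)+\prod_i(1-b_i^2)\Big]-1\le\sum_{l\ge1}\binom N{2l}b^{4l}.$$

The labels have law $(1-\beta)U_0+\beta U_1$, with $\beta=a_N'/a_N$ under $\mathbb P_k$ and $\beta=w$ under $\mathbb P_0$. The $\chi^2$-divergence of the first law from the second is at most

$$\frac{(a'_N/a_N-w)^2}{1-w}\,\chi^2(U_1\|U_0).$$

Since $\mathrm{KL}\le\chi^2$, $w\le1/2$ and $|a_N'/a_N-w|\le1$, the contribution of the cube is at most

$$2\sum_{N\ge2}|a_N'-wa_N|\sum_{l\ge1}\binom N{2l}b^{4l}.\tag{20}$$

If $q=1$, then (20) equals $\cosh(\lambda b^2)-1$. This is at most $\lambda^2b^4$, because $\lambda^2b^4\le c\ln M/D\to0$.

If $q\ge2$, then $s<d/4$ and $\lambda\to0$. Expanding the exponential gives

$$a_N'-wa_N=\sum_{i\ge N}\frac{(-1)^{i-N}\lambda^i}{N!\,(i-N)!}\int t^i\,d(\pi'-w\pi).$$

By Lemma 4 the integral vanishes for $2\le i\le q$, and it is always at most $p_+^i$ in absolute value. The inner sum in (20) is at most $2^Nb^4$. So (20) is at most

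$$2b^4\sum_{i>q}\frac{(3p_+\lambda)^i}{i!}\le cb^4\lambda^{q+1}.$$

In both cases, with $c$ independent of $c_0$,

$$\mathrm{KL}(\mathbb P_k\|\mathbb P_0)\le cDb^4(n/D)^{q+1}\le c\,c_0^4\ln M.\tag{21}$$

Finally, $M^{-1}\sum_k\mathbb P_0(\hat k=k)=1/M$. If (19) held, convexity and data processing (Fano's inequality) would give

$$\frac1M\sum_k\mathrm{KL}(\mathbb P_k\|\mathbb P_0)\ge0.89\ln M-0.35\ge\tfrac13\ln M,$$

where $0.35$ bounds the binary entropy on $[0.89,1]$. This contradicts (21) when $c_0$ is small. Hence $\mathfrak R_n(C,M)\ge cD^{-2s/d}$, which is the lower bound of Theorem 3. □

## References

Antos, A., C. Szepesvári, and R. Munos: 2008, 'Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path'. *Machine Learning* **71**.

Aronow, P. M. and P. Lopatto: 2026, 'Nearly-minimax variance estimation under rough random design'. arXiv:2607.13170.

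Dobriban, E., R. Mukherjee, J. M. Robins, and Z. Wang: 2026, 'Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach'. arXiv:2609.08783.

Farahmand, A.-m. and C. Szepesvári: 2011, 'Model selection in reinforcement learning'. *Machine Learning* **85**.

Feng, Y., L. Li, and Q. Liu: 2019, 'A kernel loss for solving the Bellman equation'. In: *NeurIPS*.

Forster, J.: 2002, 'A linear lower bound on the unbounded error probabilistic communication complexity'. *Journal of Computer and System Sciences* **65**.

Ingster, Y. I. and I. A. Suslina: 2003, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Kline, P., R. Saggio, and M. Sølvsten: 2020, 'Leave-out estimation of variance components'. *Econometrica* **88**.

Kong, W. and G. Valiant: 2018, 'Estimating learnability in the sublinear data regime'. In: *NeurIPS*.

Lee, J. N., G. Tucker, O. Nachum, B. Dai, and E. Brunskill: 2022, 'Oracle inequalities for model selection in offline reinforcement learning'. In: *NeurIPS*.

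Liu, P., L. Zhao, S. Agarwal, J. Liu, A. Huang, P. Amortila, and N. Jiang: 2025, 'Model selection for off-policy evaluation: New algorithms and experimental protocol'. arXiv:2502.08021.

McClean, A., S. Balakrishnan, E. H. Kennedy, and L. Wasserman: 2024, 'Double cross-fit doubly robust estimators: Beyond series regression'. arXiv:2403.15175.

Newey, W. K. and J. M. Robins: 2018, 'Cross-fitting and fast remainder rates for semiparametric estimation'. arXiv:1801.09138.

Paulin, D.: 2015, 'Concentration inequalities for Markov chains by Marton couplings and spectral methods'. *Electronic Journal of Probability* **20**.

Rao, C. R.: 1970, 'Estimation of heteroscedastic variances in linear models'. *Journal of the American Statistical Association* **65**.

Robins, J., L. Li, E. Tchetgen, and A. van der Vaart: 2008, 'Higher order influence functions and minimax estimation of nonlinear functionals'. arXiv:0805.3040.

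Spokoiny, V. G.: 1996, 'Adaptive hypothesis testing using wavelets'. *Annals of Statistics* **24**.

Stone, C. J.: 1982, 'Optimal global rates of convergence for nonparametric regression'. *Annals of Statistics* **10**.

van der Laan, L., V. Syrgkanis, and N. Kallus: 2026, 'Model selection for off-policy evaluation via Bellman tournaments'. arXiv:2610.35748.

Vershynin, R.: 2018, *High-Dimensional Probability*. Cambridge University Press.

Wu, Y. and P. Yang: 2019, 'Chebyshev polynomials, moment matching, and optimal estimation of the unseen'. *Annals of Statistics* **47**.

Xie, T. and N. Jiang: 2021, 'Batch value-function approximation with only realizability'. In: *ICML*.

Zitovsky, J. P., D. de Marchi, R. Agarwal, and M. R. Kosorok: 2023, 'Revisiting Bellman errors for offline model selection'. In: *ICML*.
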